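# THE WORST-CASE COST OF LOCAL OUTER APPROXIMATION FOR LIPSCHITZ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mayne and Polak minimize a Lipschitz function on a compact subset of $[0,D]^n$ using cones of slope $k$. To save work, they propose evaluating at points which minimize the cone model over a $\delta$-neighbourhood only. We show that, for fixed $n$ and small $\varepsilon$, every deterministic implementation which starts from few cuts and discards few needs of order $(kD/\varepsilon)^n$ iterations to reach local accuracy $\varepsilon$, for some function on the cube with Lipschitz constant $4k/5$. This is the order of global minimization.

The cause is the exact solution of the subproblems. With a tolerance $\eta\le\varepsilon$, the best worst-case count for such implementations is $\min\{kD/\varepsilon,\,k\delta/\eta\}^n$, up to a power of $\log(2D/\delta)$. With exact subproblems, unrestricted discarding and $n\ge2$, the number of cuts that must be stored to pass the stopping test from a small initial set has order $\delta D^{n-1}(k/\varepsilon)^n$, in the worst case over compact feasible sets. The lower bound on storage uses a lattice.

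## 1. INTRODUCTION

Suppose that $f$ is to be minimized over a compact set $X\subset[0,D]^n$ and has Lipschitz constant $K\le k$ in the maximum norm. An evaluation at $y$ yields a *cut* $f(y)-k\|x-y\|$ lying below $f$. The method of Piyavskii [2] and Shubert [3] evaluates next at a global minimizer of the maximum of the cuts.

Mayne and Polak [1] add two devices to reduce its cost. They discard cuts, by a rule of the type introduced in [4]. In [1, Algorithm 3] they also accept any point which minimizes the model over its own $\delta$-neighbourhood, and they obtain local minimizers of $f$ in the limit. Their motive is that the model then has to be accurate on one neighbourhood only. One may therefore hope that $D$ is replaced by $\delta$ in the cost. We examine how far this hope can be realized.

The number of evaluations needed for global minimization is well understood. Its worst-case order is $(KD/\varepsilon)^n$ [5], and bounds for individual functions are given in [6,7,8]. These results measure the information needed by any method, as do the bounds for smooth local problems in [9,10]. Göß et al. [11] allow local solutions of the subproblems in a related cutting method and study the optimality of the resulting points. We know of no earlier lower bound for [1, Algorithm 3] beyond the order $(K\delta/\varepsilon)^n$ which an information argument gives in one neighbourhood.

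Our bounds arise from the order in which the algorithm is allowed to evaluate. A point is admissible only if the model is no lower anywhere within distance $\delta$ of it. We construct small regions, called *gates*, in which the model cannot rise above a prescribed threshold until the algorithm evaluates there at that level or higher. Gates with slightly different thresholds make each neighbourhood wait for the next, and the waiting spreads over the whole of $X$. The main difficulty is that subproblems in the maximum norm have many solutions, and the gates must work whichever are chosen.

Section 2 states a general form of the algorithm. Section 3 proves the lower bound on the cube, for deterministic implementations which discard few cuts. Section 4 shows that its dependence on the subproblem tolerance is correct up to logarithmic factors. In particular, solving the subproblems less accurately removes the polynomial dependence on $D/\delta$. Section 5 allows arbitrary discarding and arbitrary compact $X$, and finds the order of the storage needed with exact subproblems. We count evaluations and stored cuts, but not the work of solving the subproblems.

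## 2. THE LOCAL ALGORITHM

Throughout, $\|\cdot\|$ is the maximum norm, $B(x,r)$ is the closed cube with centre $x$ and radius $r$, and $N_\delta(x)=X\cap B(x,\delta)$. Superscripts denote coordinates, and $\xi$ is the first unit vector. The letters $c,C$ denote positive constants depending only on $n$. We assume $\varepsilon\le k\delta$ and $\delta\le D$. For finite non-empty $Y\subset X$ let

$$\psi_Y(x)=\max_{y\in Y}\{f(y)-k\|x-y\|\},\qquad f^0_\delta(x)=\min_{x'\in N_\delta(x)}f(x').$$

**Algorithm 1**

Data: a finite non-empty $X_0\subset X$; $k\ge K$; $\delta,\varepsilon>0$; $\eta\in[0,\varepsilon]$.

Step 0: Set $i=0$.

Step 1: Choose $x_i\in X$ such that $\psi_{X_i}(x_i)\le\psi_{X_i}(x)+\eta$ for all $x\in N_\delta(x_i)$.

Step 2: Compute the *level* $w_i=\psi_{X_i}(x_i)$ and the *gap* $e_i=f(x_i)-w_i$. If $e_i\le\varepsilon$, stop.

Step 3: Choose a non-empty $X_{i+1}\subset X_i\cup\{x_i\}$. Increase $i$ by one and return to Step 1. □

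Call $x$ *acceptable* if $f(x)\le f^0_\delta(x)+2\varepsilon$. Since $\psi_{X_i}\le f$, the point at which the algorithm stops is acceptable.

An *implementation* is a deterministic rule for making these choices from the data and the values of $f$ seen so far. It is *$m$-conservative* if, in every run, $|X_0|$ plus the number of discarded iterates is at most $m$.

With $\eta=0$, this includes [1, Algorithm 3], supplied with a stopping test and any deterministic method for its subproblem. The rule in [1] discards $x_j$ only if $e_j\le\hat\varepsilon_j$, where $\hat\varepsilon_j\searrow0$ is given. Hence it is $m$-conservative with

$$m=|X_0|+\#\{j:\hat\varepsilon_j>\varepsilon\}. \tag{2.1}$$

This is $O(\log(1/\varepsilon))$ for the geometric sequence suggested in [1]. It is $o(\varepsilon^{-n})$ whenever $\hat\varepsilon_j=o(j^{-1/n})$.

The following packing argument is standard.

**Proposition 1**

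For all $y\in X_i$,

$$e_i\le 2k\|x_i-y\|. \tag{2.2}$$

An $m$-conservative implementation stops within $m+1+(2kD/\varepsilon+1)^n$ iterations.

**Proof**

We have $e_i\le f(x_i)-f(y)+k\|x_i-y\|$, which gives (2.2). Thus the iterates which fail the stopping test and are not discarded are more than $\varepsilon/2k$ apart. A cube of side $D$ contains at most $(2kD/\varepsilon+1)^n$ such points. □

For the lower bounds we divide $[0,D]^n$ into $N^n$ closed cubical *cells*, where $N=\lceil2D/\delta\rceil$. Their side $\ell$ lies in $[\delta/3,\delta/2]$. Two cells *touch* if they intersect. Step 1 implies:

$$\text{if }x_i\in Q,\text{ then }\psi_{X_i}\ge w_i-\eta\text{ at all points of }X\text{ in cells touching }Q. \tag{2.3}$$

## 3. A LOWER BOUND ON THE CUBE

In this section $X=[0,D]^n$. In the proofs we divide $f,\varepsilon,\eta$ by $k$, so that $k=1$. As in [5], we supply values while the algorithm runs and define the function afterwards.

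A *gate* of scale $u$ is an open cube $Z\subset X$ of radius $110u$, where $u\ge\eta$ and $220u\le\delta$. Its *threshold* is $\lambda=-10u$. It is *intact* at iteration $i$ if it contains no point of $X_0$, and every iterate $x_j\in Z$ with $j<i$ had level $w_j<\lambda$ and has not been discarded.

**Proposition 2**

Suppose the values supplied outside a gate $Z$, together with the value $0$ on $\partial Z$, have Lipschitz constant $4/5$. Then values can be supplied in $Z$ so that:

(a) they lie in $[-5u,12u)$ and, together with the value $0$ on $\partial Z$, have Lipschitz constant $4/5$;

(b) if $Z$ is intact at iteration $i$, there is a $z\in Z$ such that $\psi_{X_i}(z)\le\lambda$ and

$$f(y)-\tfrac45\|z-y\|<-5.6u$$

for every point $y$ evaluated before $x_i$.

**Proof**

Take $u$ as the unit of length and of value, and add $10$ to all values. Now the threshold is $0$, the boundary value is $10$, and $\eta\le1$. The values in $Z$ are to lie in $[5,22)$. Let $o$ be the centre of $Z$.

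If $y\notin Z$ and $z\in Z$, the segment joining them meets $\partial Z$. Hence

$$f(y)-\tfrac45\|z-y\|\le10-\tfrac45\operatorname{dist}(z,\partial Z). \tag{3.1}$$

The right side is $-78$ for $z=o$, and is less than $-21$ if $\|z-o\|\le71$.

While $Z$ is intact we maintain a *witness* $z$ such that $\|z-o\|\le71$ and

$$f(y)\le\|z-y\|\quad\text{for all evaluated }y\in Z. \tag{3.2}$$

Together with (3.1) this gives (b), because $f(y)-\frac45\|z-y\|\le f(y)/5<4.4$ for evaluated $y\in Z$. Note also that, by Step 1, an iterate in $Z$ has level at most $1+\psi_{X_i}(x)$ for every $x\in Z$.

The values are supplied in three phases. If $Z$ ceases to be intact, or an iterate in $Z$ has level at least $0$, we pass to Phase III before supplying any further value in $Z$. If $Z$ meets $X_0$, we begin there.

*Phase I.* Supply the value $10$ until an iterate $a$ satisfies $\|a-o\|<44$. Until then $o$ is a witness and $\psi_{X_i}(o)\le-34$. Thus $a$ has level at most $-33$, and is at distance at least $43$ from every earlier point in $Z$. Set $f(a)=21$. This respects (a), since $\operatorname{dist}(a,\partial Z)>66$.

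*Phase II.* Let $p=a+27\xi$. The points of Phase I other than $a$ are at distance at least $16$ from $p$. Supply the value $10$ until an iterate $b$ satisfies $\|b-p\|<16$. Call the points of $Z$ given the value $10$ in these two phases *ordinary*.

Until $b$ is evaluated, $p$ is a witness and $\psi_{X_i}(p)\le-6$. Hence each iterate $x\in Z$ of this phase, including $b$, has level at most $-5$. Therefore

$$\|x-a\|\ge26,\qquad \|x-y\|\ge15\quad\text{for every earlier ordinary }y. \tag{3.3}$$

In particular the ordinary values respect (a).

We have $|b^l-a^l|<16$ for $l\ge2$, and $11<b^1-a^1<43$. By (3.3),

$$s=b^1-a^1-21\in[5,22).$$

Set $f(b)=s$. This respects (a), because

$$|s-10|\le12=\tfrac45\cdot15,\qquad |s-21|\le16<\tfrac45\cdot26,\qquad \operatorname{dist}(b,\partial Z)>23.$$

The cubes $B(a,21)$ and $B(b,s)$ now meet face to face. We choose a witness on their common face. Let $z^1=a^1+21$. For $l\ge2$, let $z^l=b^l$ if $s<20$, and let $z^l$ be the point of $[a^l-6,a^l+6]$ nearest to $b^l$ if $s\ge20$. Then $\|z-a\|=21$, $\|z-b\|=s$ and $\|z-o\|<65$. Moreover

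$$B(z,5)\subset B(a,21)\cup B(b,s). \tag{3.4}$$

Indeed, the half with $x^1\le z^1$ lies in the first cube, since $|z^l-a^l|<16$ for $l\ge2$. The other half lies in the second, since $|z^l-b^l|+5\le s$ for $l\ge2$ in both cases.

To verify (3.2) we must show that $\|z-y\|\ge10$ for ordinary $y$. If $s\ge20$, this follows from $\|z-p\|\le6$ and $\|y-p\|\ge16$. Suppose $s<20$ and $\|z-y\|<10$. Then $11<y^1-a^1<31$, while for $l\ge2$ we have $|y^l-b^l|<10$ and $|y^l-a^l|<26$. Since $\|y-a\|\ge26$, it follows that $y^1-a^1\in[26,31)$. But $b^1-a^1\in[26,41)$. Hence $\|y-b\|<15$, contradicting (3.3).

*Phase III.* Let $E$ be the set of points of $Z$ evaluated before this phase. From now on supply the values of

$$F(x)=\max\Big\{5,\ \ 10-\tfrac45\operatorname{dist}(x,\partial Z),\ \ \max_{y\in E}\big[f(y)-\tfrac45\|x-y\|\big]\Big\}.$$

This function has Lipschitz constant $4/5$, takes values in $[5,22)$, and agrees with the values on $E$ and $\partial Z$. So (a) holds.

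Suppose $Z$ is still intact, so that Phase II was completed, and let $x\in Z$ be an iterate of negative level. Then $\|x-y\|>f(y)$ for all $y\in E$. By (3.4), $\|x-z\|>5$. Also, the last term in $F(x)$ is less than $22/5$. Hence $F(x)\le10$, and $F(x)=5$ if $\|x-z\|\le10$. In either case $F(x)\le\|x-z\|$, so $z$ remains a witness. □

We now link the gates together. Let

$$\Lambda=\min\{kD/\varepsilon,\ k\delta/\eta\},$$

with $\Lambda=kD/\varepsilon$ when $\eta=0$.

**Theorem 1**

There are $c,C>0$, depending only on $n$, with the following property. Let $X=[0,D]^n$, $k\delta\ge C\varepsilon$ and $m\le c(k\delta/\varepsilon)^n$. For every $m$-conservative implementation of Algorithm 1 there is a function with Lipschitz constant $4k/5$ for which no iterate $x_i$ with $i<c\Lambda^n$ is acceptable.

**Proof**

Let $H=\min\{N,\lfloor\varepsilon/\eta\rfloor\}$, with $H=N$ if $\eta=0$. Put $\gamma=5\varepsilon/H$, so that $\gamma>\eta$.

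Group the cells into rectangular blocks having between $H$ and $2H-1$ cells along each side. Choose a corner cell in each block. For a cell $Q$, let $d(Q)$ be the least number of steps between touching cells which lead from $Q$ to the chosen corner of its block. Define

$$\lambda^+(Q)=-210\varepsilon+\gamma\,(d(Q)+1),\qquad \lambda^-(Q)=-210\varepsilon-\gamma\,d(Q).$$

These thresholds lie in $[-220\varepsilon,-200\varepsilon]$, so the corresponding scales lie in $[20\varepsilon,22\varepsilon]$. Choose the constants so that

$$2(m+1)\le\lfloor\ell/(4840\varepsilon)\rfloor^n. \tag{3.5}$$

We can then place disjoint gates in each cell $Q$, of which $m+1$ have threshold $\lambda^+(Q)$ and $m+1$ have threshold $\lambda^-(Q)$.

Supply the value $0$ outside the gates, and use Proposition 2 inside them. A segment leaving a gate crosses its boundary. By induction on the number of evaluations, all supplied values and boundary values together therefore have Lipschitz constant $4/5$. They lie in $[-110\varepsilon,264\varepsilon]$. In particular, each finite part of the run is a run on an admissible function.

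Let $T$ be the first index such that $x_T$ lies in a cell $Q$ with $w_T\ge\lambda^+(Q)$. Every earlier iterate has level below $-200\varepsilon$, hence gap greater than $90\varepsilon$. So the algorithm does not stop before $T$, and $T$ exists by Proposition 1.

At most $m$ gates contain an initial point or a discarded iterate. Each cell thus has a gate of each kind containing neither. Proposition 2(b) gives, for either sign, every cell $Q'$ and every $i\le T$:

$$\psi_{X_i}>\lambda^\pm(Q')\text{ on }Q'\quad\Longrightarrow\quad x_j\in Q'\text{ and }w_j\ge\lambda^\pm(Q')\text{ for some }j<i. \tag{3.6}$$

We first show that $d(Q)=0$. Otherwise $Q$ touches a cell $Q'$ of its block with $d(Q')=d(Q)-1$. By (2.3),

$$\psi_{X_T}\ge\lambda^+(Q)-\eta>\lambda^+(Q')\quad\text{on }Q'.$$

Then (3.6) contradicts the minimality of $T$.

Next we show that every cell $Q'$ of this block contains an iterate $x_j$ with $j\le T$ and $w_j\ge\lambda^-(Q')$. This holds for $Q$, with $j=T$. Suppose it holds for $Q''$, with index $j$, and that $Q'$ touches $Q''$ and has $d(Q')=d(Q'')+1$. By (2.3),

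$$\psi_{X_j}\ge\lambda^-(Q'')-\eta>\lambda^-(Q')\quad\text{on }Q'.$$

Now (3.6) gives the assertion for $Q'$, completing the induction.

Consequently, for each cell of the block, some $\psi_{X_j}$ with $j\le T$ is at least $-221\varepsilon$ on that cell. No supplied value exceeds $264\varepsilon$. Every point of the block is therefore within $485\varepsilon$ of one of the at most $T+m$ points evaluated before $x_T$. Comparing volumes,

$$T+m\ge\big(H\ell/(970\varepsilon)\big)^n.$$

By (3.5), $m$ is at most half the right side. Since $H\ell/\varepsilon\ge\Lambda/6$, we obtain $T\ge c\Lambda^n$.

Finally, define

$$\tilde f(x)=\max_y\{f(y)-\tfrac45\|x-y\|\},$$

where $y$ ranges over the points evaluated before $x_T$. This function has Lipschitz constant $4/5$ and takes the supplied values. The implementation, applied to $\tilde f$, therefore generates $x_0,\dots,x_{T-1}$.

Every cell contains a gate with threshold $\lambda^+$ which is intact at iteration $T$. By Proposition 2(b), every cell contains a point where $\tilde f<-112\varepsilon$. But $\tilde f(x_i)\ge-110\varepsilon$ for $i<T$, and $N_\delta(x_i)$ contains the cell of $x_i$. None of these iterates is acceptable. □

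By (2.1), the theorem applies to [1, Algorithm 3], with a fixed $X_0$ and its suggested discarding rule, for all sufficiently small $\varepsilon$. With Proposition 1 it shows that the worst-case number of iterations has order exactly $(kD/\varepsilon)^n$. The radius $\delta$ does not appear in this order, and no deterministic method of selecting the local minimizers changes it.

## 4. CHOOSING $\eta$

When $\eta>0$, Step 1 allows a small penalty to be added to the model. We use a growing sum of cones, as in the variational principles of Ekeland [12] and of Borwein and Preiss [13]. The idea of confining a search to shrinking regions is also used in [10]. Here $X$ is any compact subset of $[0,D]^n$, and $J=\lceil\log_2(2D/\delta)\rceil$.

**Algorithm 2**

Data: a one-point set $X_0$; $\eta\in(0,\varepsilon]$; $\tau=\eta/(J\delta)$.

Step 0: Set $i=0$, $s=0$ and $\pi_0=0$.

Step 1: Let $x_i$ minimize $\psi_{X_i}+\pi_s$ over $X$. If $e_i\le\varepsilon$, stop.

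Step 2: If $e_i\le2^{J-s}\varepsilon$, increase $s$ by one, then set $a_s=x_i$ and $\pi_s=\pi_{s-1}+\tau\|\cdot-a_s\|$.

Step 3: Set $X_{i+1}=X_i\cup\{x_i\}$. Increase $i$ by one and return to Step 1. □

**Theorem 2**

With any fixed rule for breaking ties, Algorithm 2 is a $1$-conservative implementation of Algorithm 1. For every $f$ with Lipschitz constant at most $k$, it stops within

$$(J+1)\big[(8Jk\delta/\eta+1)^n+1\big]$$

iterations.

**Proof**

The stopping test ensures that $s\le J$. Thus $\pi_s$ has Lipschitz constant at most $\eta/\delta$, and $x_i$ satisfies Step 1 of Algorithm 1.

Put $\varepsilon_s=2^{J-s}\varepsilon$, and call the iterations which use $\pi_s$ stage $s$. Let $s\ge1$, and let $a_s=x_j$ be the last iterate of stage $s-1$. Then, on $X$,

$$\psi_{X_j}+\pi_{s-1}\ge f(a_s)+\pi_{s-1}(a_s)-\varepsilon_{s-1}.$$

For an iterate $x_i$ of stage $s$, comparison with $a_s$ gives

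$$\psi_{X_i}(x_i)+\pi_{s-1}(x_i)+\tau\|x_i-a_s\|\le f(a_s)+\pi_{s-1}(a_s).$$

Since $\psi_{X_i}\ge\psi_{X_j}$, we obtain $\|x_i-a_s\|\le2\varepsilon_s/\tau$.

By (2.2), the iterates of stage $s$, except possibly its last, are more than $\varepsilon_s/2k$ apart. There are at most $(8k/\tau+1)^n$ of them. For stage $0$ the corresponding bound is $(2kD/\varepsilon_0+1)^n\le(k\delta/\varepsilon+1)^n$, which is smaller. Summing over the stages completes the proof. □

Let the hypotheses of Theorem 1 hold, with $m\ge1$. Among $m$-conservative implementations, consider the least worst-case number of iterations needed to produce an acceptable point for a $k$-Lipschitz function on the cube. By Proposition 1 and Theorems 1 and 2, it lies between

$$c\,\Lambda^n\qquad\text{and}\qquad C\,J^{n+1}\Lambda^n. \tag{4.1}$$

The tolerance $\eta=\varepsilon$ thus achieves the local order $(k\delta/\varepsilon)^n$, up to logarithmic factors. Dividing this tolerance by $t$ multiplies the cost by $t^n$, up to the same factors, until the global order is reached.

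## 5. HOW FAR $X_i$ CAN BE REDUCED

We now take $\eta=0$ and $n\ge2$, and put no restriction on discarding. In the proofs, $k=1$ again.

For the lower bound we use the pebble game on an acyclic directed graph. Initially there are no pebbles. A pebble may be placed on a vertex whose immediate predecessors all carry pebbles, and may be removed at any time. We need two published results.

**(P)** Paul, Tarjan and Celoni [14] construct acyclic graphs $G_j$, $j\ge8$, of in-degree at most two, with the following properties. The graph $G_{j+1}$ consists of two disjoint copies of $G_j$ and $O(2^j)$ new vertices and edges. Each end of a new edge is either a new vertex or a source or sink of one of the copies. The sources and sinks of $G_{j+1}$ are new vertices. Some vertex of $G_j$ cannot be pebbled with fewer than $c_02^j$ pebbles, where $c_0>0$ is absolute.

**(R)** Any permutation of the grid $\{1,\dots,s\}^d$ can be carried out in $(2d-1)s$ rounds, each of which exchanges the contents of disjoint pairs of adjacent points. This follows from the bounds for paths and products in Alon, Chung and Graham [15].

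**Proposition 3**

There is an acyclic graph $\Gamma$, with each vertex placed in one of the $N^n$ cells, such that:

(a) each cell holds at most $C$ vertices;

(b) the ends of each edge lie in touching cells;

(c) each cell holds a vertex which has at least $N^n$ ancestors and cannot be pebbled with fewer than $cN^{n-1}$ pebbles.

**Proof**

Suppose the edges leaving a vertex $v$ are replaced by a tree, directed away from $v$, whose leaves are the former successors. Call its interior vertices *relays* of $v$. This operation cannot reduce the number of pebbles needed for an original vertex. To see this, regard $v$ as pebbled whenever $v$ or one of its relays is pebbled; the result is a legal play on the original graph.

Let $d=n-1$, and let $a$ be the largest integer with $2^{a+1}\le N$. Take $G_j$ with $j=8+da$. Its recursive construction is described by a binary tree, in which a node at depth $t$ owns the $O(2^{da-t})$ vertices introduced there. Each edge joins vertices whose owners are equal, or are parent and child. Adding relays with the same owners, we can make all degrees bounded while preserving these properties.

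Merge each node whose depth is a multiple of $d$ with its descendants in the next $d-1$ generations. We obtain a $2^d$-ary tree of depth $a$. A node at depth $b$ owns $O(s^d)$ vertices, where $s=2^{a-b}$.

Assign to each node a cube of $s^n$ cells. The cubes of its children have half the side and lie directly beneath it, their top faces tiling its bottom face. These cubes have disjoint interiors, and their total height is less than $N$. Spread the vertices of each node evenly over the top layer of its cube.

Consider the edges within one node, or between that node and its children. Each of the $s^d$ vertical columns through its cube contains $O(1)$ ends of these edges. The edges therefore split into $O(1)$ families, each defining a partial permutation of the columns. Route each family by (R), starting in the top layer and descending one layer after every $2d-1$ rounds, until the bottom layer is reached. Each route ends in the required column. From there it either enters the top layer of a child or climbs back to the top of the cube.

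Every cell is used $O(1)$ times. Subdividing each edge by relays along its route gives (a) and (b). Some vertex still needs $c_02^j\ge cN^{n-1}$ pebbles. Attach to it a new directed path which moves between touching cells and visits all the cells twice, in two successive tours. This can be done with $O(1)$ further vertices in each cell. The vertices of the second tour satisfy (c). □

**Theorem 3**

There are $c,C>0$, depending only on $n\ge2$, with the following property. Let $\eta=0$, $0<K\le k$ and $k\delta\ge C\varepsilon$, and let

$$X=[0,D]^n\cap(3\varepsilon/k)\,\mathbb Z^n.$$

There is a function with Lipschitz constant $K$ such that every run of Algorithm 1 which has $|X_0|\le c(k\delta/\varepsilon)^n$ and stops at an iteration $T$ satisfies

$$T\ge c\,(kD/\varepsilon)^n,\qquad \max_{i\le T}|X_i|\ge c\,\delta D^{n-1}(k/\varepsilon)^n.$$

The choices in Steps 1 and 3 may be arbitrary, and may use full knowledge of $f$.

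**Proof**

Let $h=3\varepsilon$, and consider the pairs $\{p,p+h\xi\}$ with $p\in3h\mathbb Z^n$. Distinct pairs are at distance at least $2h$. By Proposition 3(a), we can give each vertex $v$ of $\Gamma$ its own $\mu\ge c(\delta/\varepsilon)^n$ pairs in the interior of its cell. Let $P_v$ be their union. Choose the constant in the hypothesis so that $|X_0|<2\mu$.

Choose numbers $\phi(v)\in(0,\min\{Kh,\varepsilon\}]$ which increase strictly along edges. Set $f=\phi(v)$ on $P_v$, and $f=0$ elsewhere. Then $f$ has Lipschitz constant $K$.

If $p\in P_v$, the cut at its partner has the value $\phi(v)-h$ at $p$. Cuts at all points other than $p$ and its partner have value at most $-h$ there. Hence

$$p\in P_v\setminus Y\quad\Longrightarrow\quad\psi_Y(p)\le\phi(v)-h. \tag{5.1}$$

Say that $v$ is pebbled in $Y$ if $P_v\subset Y$, and consider the sets

$$X_0,\quad X_0\cup\{x_0\},\quad X_1,\quad X_1\cup\{x_1\},\quad\dots,\quad X_T.$$

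Initially there are no pebbles. If adding $x_i$ pebbles $v$, then $x_i\in P_v$ and its partner is in $X_i$. Thus $w_i\ge\phi(v)-h$. For every immediate predecessor $v'$ of $v$, (2.3) gives $\psi_{X_i}>\phi(v')-h$ on $P_{v'}$. By (5.1), $v'$ is pebbled in $X_i$. These sets therefore define a legal play.

At termination, $\psi_{X_T}\ge-\varepsilon$ on the points of $X$ in the cell of $x_T$. Since $\phi(v)-h\le-2\varepsilon$, (5.1) shows that every vertex in this cell is pebbled. By Proposition 3(c), at some time there were at least $cN^{n-1}$ pebbles. Hence $|X_i|+1\ge2\mu cN^{n-1}$ for some $i\le T$. Also, at least $N^n$ different vertices have been pebbled, so $T+|X_0|\ge2\mu N^n$. Both bounds follow. □

We next show that the storage bound can be attained for every $X$ and $f$. The method recomputes cuts on the two sides of a separating slab, as in the pebbling strategy of Lipton and Tarjan [16].

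Let $\psi$ denote the model formed from the cuts currently stored. A cut made at $x_j$ is *attached* to a set $S$ if

$$e_j\ge k\operatorname{dist}(x_j,S).$$

A cut which is not attached to $S$ is strictly below $w_j$ everywhere on $S$. Minima over the empty set, and distances to it, are $+\infty$. Cuts made "during a call" include those made by its subcalls.

**Algorithm 3: Raise$(A,Q,\lambda)$**

Data: closed boxes $Q\subset A$, the sides of $Q$ being at most $2\delta$; a number $\lambda\le+\infty$ such that $\psi\ge\lambda$ at every point of $X\setminus A$ within distance $\delta$ of $A$.

Step 0: If a longest side of $A$ exceeds $4\delta$, let $\Sigma$ be the closed middle slab of thickness $2\delta$ across that side. The closures of the two remaining parts are the *sub-boxes*. Otherwise set $\Sigma=A$, with no sub-boxes. Set $S=\Sigma\cup Q$.

Step 1: Compute $w=\min\{\psi(x):x\in S\cap X\}$. If $w\ge\lambda$, discard the cuts made during this call which are not attached to $Q$, and return. Otherwise let $x$ be a minimizer.

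Step 2: For each sub-box $A'$, call Raise$(A',A'\cap B(x,\delta),w)$.

Step 3: If $\psi(x)=w$, take $x$ as the next iterate and store its cut. If its gap is at most $\varepsilon$, stop the whole computation.

Step 4: Discard the cuts made during this call which are not attached to $S$. Return to Step 1. □

**Theorem 4**

Let $n\ge2$, let $X\subset[0,D]^n$ be compact, and let $f$ have Lipschitz constant at most $k$. Start from a one-point set $X_0$ and call Raise$([0,D]^n,X_0,+\infty)$. This produces a run of Algorithm 1 with $\eta=0$ which stops after finitely many iterations and satisfies

$$|X_i|\le C\,\delta D^{n-1}(k/\varepsilon)^n\quad\text{for all }i.$$

**Proof**

The longest side of $A$ is at least halved in every $n$ levels of recursion, so the depth is $O(J)$. A call never discards a cut which was present when it began.

*Admissibility.* We show, by induction from the deepest calls, that a call generates only admissible iterates, that their levels are below $\lambda$, and that $\psi\ge\lambda$ on $Q\cap X$ if it returns.

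A point outside a sub-box $A'$ but within $\delta$ of it lies either in $\Sigma$ or outside $A$. At such points of $X$ we have $\psi\ge w$. Thus the calls in Step 2 have valid data. After them, $\psi\ge w$ on $N_\delta(x)$, since each point of this set lies in $\Sigma$, in the target of a subcall, or outside $A$. The iterate in Step 3 is therefore admissible.

Inductively over the passes through Steps 1–4, $w$ does not decrease and all cuts made during the call have level at most $w$. Indeed, the cuts removed in Step 4 are then strictly below $w$ on $S$, so their removal does not change $\psi$ on $S\cap X$. All these levels are below $\lambda$. The removal in Step 1 consequently leaves $\psi\ge\lambda$ on $Q\cap X$.

*Storage.* Apart from $X_0$ and the newest cut, each stored cut is attached to one of at most four boxes belonging to some active call. These are $\Sigma$, $Q$ and the targets of its two subcalls. Each has one side at most $4\delta$ and all sides at most $\sigma$, where $\sigma$ is the larger of $4\delta$ and the longest side of $A$.

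The gaps of these cuts lie in $(\varepsilon,2D]$. By (2.2), stored cuts with gaps in $[\rho,2\rho)$ are at least $\rho/2$ apart. Those attached to a given box lie within $2\rho$ of it, and so number at most

$$C(1+\delta/\rho)(1+\sigma/\rho)^{n-1}.$$

Summing over $\rho=\varepsilon,2\varepsilon,4\varepsilon,\dots\le2D$ gives at most

$$C\big(\delta\sigma^{n-1}/\varepsilon^n+\log(2D/\varepsilon)\big)$$

cuts for each active call. The numbers $\sigma$ decrease geometrically with depth, so the total is at most

$$C\big(\delta D^{n-1}/\varepsilon^n+J\log(2D/\varepsilon)\big).$$

The second term is $O(D/\varepsilon)$ and is absorbed by the first.

*Termination.* Assume inductively that each subcall returns or stops the computation. Every completed pass raises $\psi(x)$ strictly above $w$, and Step 4 preserves this value. Hence each pass leaves a new cut attached to $S$. Such cuts are kept until the call returns, and their number is bounded. Each call therefore makes finitely many passes. The initial call cannot return, because $\lambda=+\infty$ and $S\cap X$ is non-empty. It must stop in Step 3. □

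We claim no useful bound on the number of iterations of Algorithm 3.

For comparison, suppose that in the example of Theorem 3 the iterates are global minimizers of the model. Termination then requires $\psi_{X_T}\ge-\varepsilon$ on $X$, which forces $X_T=X$. Thus local subproblems and the best discarding rule together reduce the worst-case storage, from order $(kD/\varepsilon)^n$, by a factor of order exactly $D/\delta$.

## 6. CONCLUSIONS

With exact subproblems, the local algorithm of [1] has the same worst-case order of iterations as global minimization. On the cube we have proved this for deterministic implementations which start from and discard few cuts, using functions with Lipschitz constant $4k/5$. On a lattice, for $n\ge2$, it holds for reaching the stopping test from a small initial set, under all discarding rules and for every positive ratio $K/k\le1$. The least worst-case storage is then that of a slab of thickness $\delta$ across the domain.

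The hard examples depend on $\varepsilon$. We have not determined whether the bound on the cube survives unrestricted discarding, randomization, or a much smaller ratio $K/k$. The logarithmic factors in (4.1) also remain open.

Theorem 2 gives a simple remedy. If the subproblem may be solved with an error comparable to the required accuracy, a small penalty yields the local order of cost, up to logarithmic factors, without discarding any cuts.
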